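\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[compress]{cite}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\txi}{\tilde{\xi}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\title{Distributed Estimation with Strategic Data Sources\\ and Arbitrary Effort Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An estimator buys Gaussian measurements from agents who choose their accuracy in private and may misreport. No ground truth is available. Chen, Ghavidel, Gupta, and Huang showed that the cheapest allocation of effort can be bought at cost if the cost functions obey a curvature condition. We remove this condition. A nonzero allocation can be implemented if and only if at least two agents exert effort, and it can then be bought at cost in a strict truthful equilibrium. We characterize when bounded payments suffice, and show that two payment levels are then enough. For twice differentiable costs, we also determine the infimum of the expected payment when agents cannot be fined. It has a closed form for convex costs and for power costs, and it can be smaller by an unbounded factor than the cost of any nonnegative payment based on the discrepancy between a report and a peer average. Finally, with three or more active agents, the mechanisms can be modified so that every Nash equilibrium has the desired efforts and is truthful up to one common sign. No mechanism can resolve this sign.
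\end{abstract}

\begin{IEEEkeywords}
Mechanism design, distributed estimation, crowdsourcing, peer prediction, limited liability.
\end{IEEEkeywords}

\section{Introduction}
In crowdsensing, the measurements that enter an estimate come from people or from devices that people own. The owners bear the cost of measuring, and the estimator sees neither the care they took nor the values they obtained. Often the quantity being estimated is never revealed. Payments must then be computed from the reports alone.

Peer prediction~\cite{miller} addresses this difficulty by scoring one report against another. Quadratic payments of this kind have been used to control effort in regression~\cite{cai} and in sensor fusion~\cite{dobakhshari,farokhi}. Chen, Ghavidel, Gupta, and Huang~\cite{chen} asked for the least expected total payment that achieves a prescribed mean squared error for a Gaussian variable. Their main theorem gives a Nash equilibrium in which the agents exert the cost-minimizing efforts, report truthfully, and are paid their costs on average. It requires a curvature condition on every cost function. When the condition fails, they use a sub-optimal mechanism in which each selected agent works at full capacity. Their payments are also unbounded below, an agent is indifferent about the measurement it reports, and uniqueness of the equilibrium is obtained only when an honest agent is present.

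In this paper, we strengthen their theorem in three ways. Theorem~\ref{th:main} removes the curvature condition and makes the equilibrium strict, which solves the problem of~\cite{chen} for all the cost functions admitted there. Theorem~\ref{th:nonneg} determines the price of an allocation when payments must be nonnegative. Theorem~\ref{th:unique} eliminates the other equilibria, up to a sign, without an honest agent.

Apart from~\cite{chen}, the closest works are~\cite{wu,azrieli1,azrieli2,xia}. Wu~\cite{wu} considers one agent and a cap on a nonnegative payment. That paper shows that a fixed prize for a small error maximizes the induced precision for every cost function, including when the prior is Gaussian and the principal holds only a noisy reference. For convex costs, it also finds the implementable precisions and their least expected payments, in a base model with a flat prior. Our two-level payment has the form of Wu's cutoff transfer. What we add is the exact set of efforts that it can implement at cost without convexity. We also show that, with a proper prior and no cap, nonnegative cutoff transfers can be far from the cheapest. Azrieli characterizes implementability under peer monitoring~\cite{azrieli2} and finds least-cost contracts for binary states and signals~\cite{azrieli1}. Xia~\cite{xia} treats finitely many states and an exogenous noisy reference. Unwanted equilibria are addressed through welfare comparisons in~\cite{kong}, where the obstruction caused by relabeling signals also appears, and through monitoring hierarchies in~\cite{ichihashi}. We credit the other ideas that we borrow where they are used.

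Section~\ref{sec:problem} gives the model, and Section~\ref{sec:opt} states the solution of the estimator's problem. Sections~\ref{sec:main}, \ref{sec:nonneg}, and~\ref{sec:unique} present the three theorems. Section~\ref{sec:examples} compares the mechanisms on examples, and Section~\ref{sec:summary} concludes. The theorems are proved in the appendices.

\paragraph*{Notation} $\Nor(m,\sigma^2)$ is the Gaussian law with mean $m$ and variance $\sigma^2$. We write $W$ for a standard Gaussian variable, $\varphi$ for its density, and $\Phi$ for its distribution function. The indicator of an event is $\mathbf 1\{\cdot\}$. Derivatives at the end of an interval are one-sided.

\section{Problem Statement}\label{sec:problem}
\paragraph*{Estimation Setup} We use the model of~\cite{chen}. The unknown is $X\sim\Nor(0,1/\xi_x)$ with $\xi_x>0$, and there are $N\ge2$ sensors (agents). Sensor $i$ chooses an effort $\xi_i\in[0,\xi_{iu}]$, where $0<\xi_{iu}<\infty$, and observes
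\begin{equation}
y_i=X+v_i,\qquad v_i\sim\Nor(0,1/\xi_i).
\end{equation}
The noises are independent of one another and of $X$. Zero effort gives no observation, and we then put $y_i=0$. The posterior law of $X$ at sensor $i$ is
\begin{equation}\label{eq:posterior}
\Nor\Big(\alpha(\xi_i)y_i,\ \frac1{\xi_x+\xi_i}\Big),\qquad \alpha(\xi)=\frac{\xi}{\xi_x+\xi}.
\end{equation}
The best estimate based on all the observations, and its mean squared error (MSE), are
\begin{equation}\label{eq:fusion}
\hat x_g=\frac{\sum_i\xi_iy_i}{\xi_x+\sum_i\xi_i},\qquad \Sigma_g=\frac1{\xi_x+\sum_i\xi_i}.
\end{equation}

\paragraph*{Effort Cost} Effort $\xi$ costs sensor $i$ the amount $c_i(\xi)$, and the estimator knows the function $c_i$. The following is the standing assumption of~\cite{chen}, except that we do not need a derivative at zero.
\begin{assumption}\label{as:cost}
Each $c_i$ is continuous on $[0,\xi_{iu}]$, satisfies $c_i(0)=0$, and has a finite positive derivative at every point of $(0,\xi_{iu}]$.
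\end{assumption}

\paragraph*{Formulation as a Mechanism Design Problem} A mechanism specifies a message set for each sensor, together with payments $p_i$ and a fusion rule that are measurable functions of the messages. Sensor $i$ may use a private random seed $\omega_i$, independent of everything else. It chooses its effort and then sends a message that is a measurable function of $I_i=(\omega_i,y_i)$. Its expected utility is $\E[p_i-c_i(\xi_i)]$.

An \emph{equilibrium} is a strategy profile with integrable payments in which no sensor can raise its expected utility by deviating. As in~\cite{chen}, equilibrium efforts are nonrandom. The exception is Section~\ref{sec:unique}, where we also rule out equilibria in which effort depends on the seed. Given a threshold $\Sigma_t$, the estimator chooses a mechanism and an equilibrium of it to solve
\begin{equation}\label{eq:P}
\inf\ \sum_{i=1}^N\E[p_i]\qquad\text{s.t.}\quad \text{MSE}\le\Sigma_t,\qquad \E[p_i]\ge c_i(\xi_i)\ \ \forall i.
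\end{equation}
We put $D=\Sigma_t^{-1}-\xi_x$ and assume $0<D\le\sum_i\xi_{iu}$, since otherwise the problem is trivial or infeasible.

For a target allocation $\txi=(\txi_1,\dots,\txi_N)$, the sensors in $A=\{i:\txi_i>0\}$ are called \emph{active}. A mechanism \emph{implements} $\txi$ if it has an equilibrium with these efforts and with $\E[p_i]\ge c_i(\txi_i)$ for all $i$. It does so \emph{strictly} if each active sensor reports one number $r_i$, and exerting $\txi_i$ and reporting $r_i=y_i$ is its only best response, up to null events, when the others do the same. In our mechanisms, inactive sensors send nothing and receive nothing. The estimator computes the local estimate $\tilde\alpha_ir_i$ itself, where $\tilde\alpha_i=\alpha(\txi_i)$. Our lower bounds allow arbitrary message sets, and so cover the two-item reports of~\cite{chen}.

\section{Optimization Problem at the Estimator}\label{sec:opt}
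Messages cannot be more informative than the observations. Hence every feasible point of~\eqref{eq:P} has $\sum_i\xi_i\ge D$, and the value of~\eqref{eq:P} is at least
\begin{equation}\label{eq:FB}
C^*=\min\Big\{\sum_ic_i(\xi_i):\ \sum_i\xi_i\ge D,\ \ 0\le\xi_i\le\xi_{iu}\Big\}.
\end{equation}
Theorem~1 of~\cite{chen} attains $C^*$ with a payment that is quadratic in the difference between a local estimate and a peer's measurement. It assumes
\begin{equation}\label{eq:old}
2c_i'(\xi)+(\xi_x+\xi)c_i''(\xi)>0\qquad\text{for all $\xi$ and $i$},
\end{equation}
and it tacitly needs the peer to be active. The reason for~\eqref{eq:old} is that the marginal reward for effort under a quadratic payment is always a multiple of $(\xi_x+\xi)^{-2}$. Other payments can make the marginal reward fall as quickly as desired, which leads to the following result.

\begin{proposition}\label{prop:value}
Under Assumption~\ref{as:cost} alone, the value of~\eqref{eq:P} is $C^*$. It is attained if and only if~\eqref{eq:FB} has a minimizer with at least two active sensors. The infimum is still $C^*$ if each payment may take only two values.
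\end{proposition}

We prove this in Section~\ref{sec:main}. Whether bounded payments can implement a given target exactly depends on a local property. Call $\txi_i>0$ \emph{regular} if there are $b,M>0$ such that
\begin{equation}\label{eq:regular}
c_i(\xi)-c_i(\txi_i)\ge b(\xi-\txi_i)-M(\xi-\txi_i)^2\qquad\text{for all }\xi\in[0,\xi_{iu}].
\end{equation}
Since $c_i$ is bounded and $M$ can be increased, it is enough that~\eqref{eq:regular} hold near $\txi_i$.

\begin{lemma}\label{lem:regular}
Every positive effort at which $c_i''$ exists is regular, and so is $\xi_{iu}$. The regular efforts are dense in $[0,\xi_{iu}]$.
\end{lemma}
\begin{IEEEproof}
The first claim follows from Taylor's formula. At $\xi_{iu}$, any $b>c_i'(\xi_{iu})$ works locally. For density, fix an interior point $\xi_0$ and let $\xi_M$ minimize $c_i(\xi)+M(\xi-\xi_0)^2$. Then $\xi_M\to\xi_0$ as $M\to\infty$. Minimality gives~\eqref{eq:regular} at $\xi_M$ with $b=2M(\xi_0-\xi_M)$. Once $\xi_M$ is interior, this $b$ equals $c_i'(\xi_M)>0$.
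\end{IEEEproof}

\section{Optimal Mechanism for Arbitrary Cost Functions}\label{sec:main}
Suppose that at least two sensors are active, and assign to each $i\in A$ a peer $i^+\in A\setminus\{i\}$. If the peer exerts its target effort and is truthful, and sensor $i$ exerts $\xi$, then
\begin{equation}\label{eq:predict}
r_{i^+}\mid I_i\ \sim\ \Nor\big(\alpha(\xi)y_i,\ u_i(\xi)^{-2}\big),\qquad
u_i(\xi)=\Big(\frac1{\xi_x+\xi}+\frac1{\txi_{i^+}}\Big)^{-1/2}.
\end{equation}
Put $\tilde u_i=u_i(\txi_i)$. The function $u_i$ is smooth with positive derivative on $[0,\xi_{iu}]$. Therefore, if $\txi_i$ is regular, there are $b_i,M_i>0$ such that
\begin{equation}\label{eq:regular-u}
c_i(\xi)-c_i(\txi_i)\ge b_id-M_id^2\quad\text{for all }\xi,\qquad\text{where }d=u_i(\xi)-\tilde u_i.
\end{equation}
The \emph{window payment} gives a bonus when the local estimate is close to the peer's report:
\begin{equation}\label{eq:window}
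p_i=\gamma_i+\beta_iJ_i(r_i),\qquad J_i(a)=\mathbf 1\{|\tilde\alpha_ia-r_{i^+}|<K_i\}.
\end{equation}
Its constants are
\begin{equation}\label{eq:constants}
K_i=4\sqrt{\frac{M_i}{b_i\tilde u_i}},\qquad
\beta_i=\frac{b_i}{2K_i\varphi(K_i\tilde u_i)},\qquad
\gamma_i=c_i(\txi_i)-\beta_i\big(2\Phi(K_i\tilde u_i)-1\big).
\end{equation}
We write $\M_W$ for the mechanism that pays every active sensor in this way.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:cost} hold, and let $\txi\ne0$ be any allocation.
\begin{enumerate}
\item If only one sensor is active, no mechanism implements $\txi$.
\item If at least two sensors are active, some mechanism strictly implements $\txi$ with $\E[p_i]=c_i(\txi_i)$ for all $i$. Every active sensor with a regular target can be paid by~\eqref{eq:window} and~\eqref{eq:constants}.
\item If a mechanism implements $\txi$ and the payment to an active sensor $i$ is bounded, then $\txi_i$ is regular.
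\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The bonus $\beta_i$ sets the slope of the expected reward at the target, and the width $K_i$ sets its curvature. A wide window makes the reward concave enough to offset the concavity of the cost. By Lemma~\ref{lem:regular}, this covers every twice differentiable cost, whether or not~\eqref{eq:old} holds. At an irregular target we use an unbounded penalty on large errors, in the spirit of Mirrlees~\cite{mirrlees}. Its expectation is infinite for every effort below the target.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:value}]
Take a minimizer of~\eqref{eq:FB}. By Lemma~\ref{lem:regular}, each coordinate below its upper limit can be raised by an arbitrarily small amount to a regular value. All $N$ sensors are then active and regular. By Theorem~\ref{th:main} and continuity of the costs, $\M_W$ with the fusion rule~\eqref{eq:fusion} is feasible and pays arbitrarily close to $C^*$. If a feasible point pays exactly $C^*$, its efforts minimize~\eqref{eq:FB}. The claim about attainment thus follows from parts 1) and 2) of the theorem.
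\end{IEEEproof}

\section{Optimal Payment When Agents Cannot Be Fined}\label{sec:nonneg}
The payments above, like those in~\cite{chen}, can be negative. We now require $p_i\ge0$ for all messages.

\subsection{The Price of an Allocation}
Fix $\txi$ with at least two active sensors, and put $T=\xi_x+\sum_j\txi_j$. For $i\in A$, define
\begin{equation}
\tau_i=\frac1{T-\txi_i},\qquad \lambda_i(\xi)=\frac{\xi}{1+\tau_i\xi},\qquad \tilde\lambda_i=\lambda_i(\txi_i).
\end{equation}
Here $\lambda_i(\xi)$ is the precision with which the other sensors' observations predict $y_i$. We measure effort by $w=\lambda_i(\xi)/\tilde\lambda_i\in[0,\bar w_i]$, where $\bar w_i=\lambda_i(\xi_{iu})/\tilde\lambda_i$, and write $C_i(w)=c_i(\xi)$. The target is $w=1$, and
\begin{equation}\label{eq:kappa}
\kappa_i:=C_i'(1)=\frac{T}{T-\txi_i}\,\txi_i\,c_i'(\txi_i).
\end{equation}
For a Borel function $g:\mathbb R\to[0,\infty)$, let $G_g(w,h)=\E[g(h+W/\sqrt w)]$. Define
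\begin{equation}\label{eq:LP}
\begin{split}
L_i(\txi)=\inf_g\quad&G_g(1,0)\\
\text{s.t.}\quad&G_g(w,h)-G_g(1,0)\le C_i(w)-C_i(1)\qquad\forall\,w\in(0,\bar w_i],\ h\in\mathbb R,
\end{split}
\end{equation}
where only functions with $G_g(1,0)<\infty$ are admitted. This is a linear program over functions of one real variable. The other sensors enter it only through their total effort.

\subsection{Mechanism}
Let $g$ be feasible for~\eqref{eq:LP}, let $\delta>0$, and put $\theta=\tilde\lambda_i/(\tilde\lambda_i+\delta)$. Let
\begin{equation}
z_i=\tau_i\sum_{j\in A\setminus\{i\}}\txi_jr_j
\end{equation}
be the estimate formed without sensor $i$. When the others follow the target and are truthful, $z_i\sim\Nor(0,\xi_x^{-1}-\tau_i)$, and this variance is positive. Let $\Lambda_i$ be the density of $\Nor(0,1/\delta)$ divided by the density of $\Nor(0,\xi_x^{-1}-\tau_i)$. For $\eta\in(0,1)$, mechanism $\M_+$ pays
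\begin{equation}\label{eq:plus}
p_i=(1-\eta)\pi_i+\eta\beta_iJ_i(r_i),\qquad
\pi_i=\frac{\Lambda_i(z_i)}{\theta}\,g\Big(\sqrt{\tilde\lambda_i+\delta}\,(\theta r_i-z_i)\Big).
\end{equation}
The choices of $g$, $\delta$, and $\eta$ may depend on $i$.

\begin{theorem}\label{th:nonneg}
Let Assumption~\ref{as:cost} hold. Suppose that at least two sensors are active and that $c_i''(\txi_i)$ exists for all $i\in A$.
\begin{enumerate}
\item Every mechanism that implements $\txi$ with nonnegative payments has $\E[p_i]\ge L_i(\txi)$ for all $i\in A$.
\item Each $L_i(\txi)$ is finite. For every $\varepsilon>0$, the parameters of $\M_+$ can be chosen so that it strictly implements $\txi$ with $\E[p_i]\le L_i(\txi)+\varepsilon$ for all $i\in A$.
\item We have
\begin{equation}\label{eq:closed}
L_i(\txi)\ \ge\ \max\Big\{c_i(\txi_i),\ \frac{2T}{T-\txi_i}\,\txi_i\,c_i'(\txi_i)\Big\}.
\end{equation}
Equality holds if $c_i$ is convex, or if the elasticity $\xi c_i'(\xi)/c_i(\xi)$ is nondecreasing. In these cases it suffices to use $g(a)=B|a|^{-2\rho}$ for $a\ne0$, with $B>0$ and $0<\rho<1/2$.
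\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:nonneg}.
\end{IEEEproof}

A sensor that does no work can still guess that the other reports will lie near the prior mean. For small $\delta$, the weight $\Lambda_i$ takes this advantage away, because it makes the sensor act as if the prior were almost flat. Dividing the reward for agreement by a prior probability is the idea behind the peer truth serum~\cite{pts}. Theorem~\ref{th:nonneg} shows that here it leads to the least possible payment. Note that $\M_+$ can offer large rewards on rare events, so it relies on the risk neutrality of the model.

\begin{corollary}\label{cor:nonneg}
Suppose that each $c_i$ is twice differentiable on $(0,\xi_{iu}]$. With nonnegative payments, the value of~\eqref{eq:P} is the infimum of $\sum_{i\in A}L_i(\txi)$ over the allocations with $\sum_i\txi_i\ge D$ and at least two active sensors.
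\end{corollary}
\begin{IEEEproof}
Combine part 1) of Theorem~\ref{th:main} with parts 1) and 2) of Theorem~\ref{th:nonneg}.
\end{IEEEproof}

\section{Removing the Other Equilibria}\label{sec:unique}
Under $\M_W$, as under the quadratic payment, it is also an equilibrium for all sensors to do no work and report zero. We now remove such equilibria.

Suppose that $|A|\ge3$, and start from $\M_W$ or $\M_+$. Let $\bar\beta_i>0$ be the coefficient of $J_i(r_i)$ in the payment, so that $\bar\beta_i$ is $\beta_i$ or $\eta\beta_i$. Fix $\varepsilon>0$ and put $\sigma_{jk}^2=1/\txi_j+1/\txi_k$. Together with $r_i$, sensor $i$ names a stake $t_i\in[0,1)$ and one \emph{ticket} from the following countable list:
\begin{align}
&\pm\varepsilon\big(\mathbf 1\{r_j-r_k\le q\}-\Phi(q/\sigma_{jk})\big),&&q\in\mathbb Q,\quad j,k\in A\setminus\{i\},\ j\ne k,\label{eq:ticket1}\\
&\bar\beta_i\big(J_i(q)-J_i(r_i)\big),&&q\in\mathbb Q.\label{eq:ticket2}
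\end{align}
The value of the ticket, multiplied by the stake, is added to its payment. A ticket of the first kind is a bet that two other sensors disagree in the wrong way. A ticket of the second kind is a bet that $q$ predicts the peer better than the sensor's own report does.

\begin{theorem}\label{th:unique}
Let $|A|\ge3$, and add tickets to $\M_W$ or $\M_+$ as constructed in Theorems~\ref{th:main} and~\ref{th:nonneg}. The target efforts, truthful reports, and zero stakes form an equilibrium. Conversely, for every equilibrium, with random efforts and messages allowed, there is a constant $s\in\{1,-1\}$ such that almost surely
\begin{equation}
\xi_i=\txi_i\ \text{ for all }i,\qquad r_i=sy_i\ \text{ for all }i\in A.
\end{equation}
In every equilibrium, the expected payments equal those in the truthful equilibrium without tickets.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:unique}.
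\end{IEEEproof}

With tickets, $\M_W$ still has bounded payments, and the payments of $\M_+$ are nonnegative once the constant $\varepsilon$ is added. Thus the selection of equilibria does not change the infimum price of the allocation in either setting.

\begin{remark}
The sign cannot be removed. The model is invariant under a change of sign of $X$ and of all the noises. In any mechanism, an equilibrium therefore remains an equilibrium if every sensor applies its rule to $-y_i$. When $s=-1$, the fusion rule returns $-\hat x_g$, so the accuracy guarantee across all equilibria holds only up to this one bit.
\end{remark}

\begin{remark}
The open range of stakes plays the role of the integer game in Nash implementation~\cite{maskin}, and is open to the same criticism~\cite{jackson}: an excluded profile may remain an approximate equilibrium. Some failure of compactness or continuity is necessary, however. If the message sets are compact metric spaces and the payments are continuous, the game with zero efforts has a mixed equilibrium~\cite{glicksberg}. Measurements are useless against such play, so it is also an equilibrium of the full game.
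\end{remark}

\section{Examples}\label{sec:examples}
\subsection{A Concave Cost Function}
Let $\xi_x=1$, $N=2$, and $D=2a$ with $0<a<1/8$. Let $c_1(\xi)=\xi$ on $[0,a]$ and $c_2(\xi)=\sqrt\xi$ on $[0,1]$. The minimizer of~\eqref{eq:FB} is $(a,a)$, and $\M_W$ pays $a+\sqrt a$.

Under a quadratic payment with coefficient $\beta$, the marginal utility of sensor 2 has the sign of $\beta-(1+\xi)^2/(2\sqrt\xi)$. This expression increases on $(0,1/3)$, so a stationary point at $a$ is a strict local minimum. The maximum-effort mechanism of~\cite{chen} must select sensor 2 and pay it at least $1$. Its ratio to the optimum is unbounded as $a\to0$.

\subsection{Power Cost Functions Without Fines}
For $c_i(\xi)=l_i\xi^{\nu}$ with $\nu>0$, Theorem~\ref{th:nonneg} gives
\begin{equation}
L_i(\txi)=c_i(\txi_i)\max\Big\{1,\ \frac{2\nu T}{T-\txi_i}\Big\}.
\end{equation}
Hence forbidding fines leaves the infimum price unchanged exactly when $\nu\le\frac12(1-\txi_i/T)$.

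\subsection{Quadratic Cost Functions Without Fines}
Let $c_i(\xi)=l\xi^2$ and $\xi_{iu}\ge D/N$ for all $i$, as in~\cite{chen}. Then $C^*=lD^2/N$. Without fines, Corollary~\ref{cor:nonneg} asks us to minimize $\sum_i4lT\txi_i^2/(T-\txi_i)$. For a fixed total effort this function is convex and symmetric, so equal efforts are best. The resulting value increases with the total effort. The value of the problem is therefore
\begin{equation}\label{eq:quadratic}
\frac{4lD^2}{N}\cdot\frac{\xi_x+D}{\xi_x+D-D/N}=O(1/N).
\end{equation}

For comparison, consider any payment $f(a_i-\bar r)$ with $f\ge0$, where $a_i$ is a reported estimate and $\bar r$ is a fixed weighted average of the other active sensors' truthful measurements. Cutoff transfers are of this form. Given $y_i$, the average $\bar r$ is Gaussian with variance $S(\xi)=(\xi_x+\xi)^{-1}+S_0$ for a constant $S_0\ge0$. The best expected payment at effort $\xi$ is $V(\xi)=\sup_h\E[f(h+\sqrt{S(\xi)}\,W)]$. For $\xi<\txi_i$, a comparison of Gaussian densities gives $V(\xi)\ge V(\txi_i)\sqrt{S(\txi_i)/S(\xi)}$. In equilibrium, therefore,
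\begin{equation}
\E[p_i]\Big(1-\sqrt{S(\txi_i)/S(\xi)}\Big)\ge c_i(\txi_i)-c_i(\xi).
\end{equation}
Letting $\xi\uparrow\txi_i$ yields $\E[p_i]\ge2(\xi_x+\txi_i)c_i'(\txi_i)$. The total payment is thus at least $4l\xi_xD$ for every feasible allocation. This exceeds~\eqref{eq:quadratic} by a factor of order $N$.

\section{Summary}\label{sec:summary}
The curvature condition of~\cite{chen} reflects the choice of a quadratic payment, and the underlying problem does not need it. Any allocation with two or more active sensors can be bought at cost, and bounded payments do so exactly at regular targets. When fines are forbidden, the price is given by the linear program~\eqref{eq:LP}, and by the right side of~\eqref{eq:closed} for convex and power costs. With three active sensors, the same prices can be approached with all equilibria truthful up to a sign. We have not settled equilibrium selection with two active sensors, nor the case in which the estimator does not know the costs.

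\appendices
\section{Proof of Theorem~\ref{th:main}}\label{app:main}
We use the following elementary fact throughout: the probability that a nondegenerate Gaussian variable lies in an interval of given positive length is largest when, and only when, the interval is centered at the mean. A deviation with random effort is an average of deviations with fixed effort, so it suffices to check the latter.

\emph{Part 1).} If $i$ is the only active sensor, the other messages are independent of $I_i$. Sensor $i$ can then use its seed to simulate $y_i$. This leaves its expected payment unchanged and saves $c_i(\txi_i)>0$.

\emph{Part 2), regular targets.} Fix $i$, suppose that the others follow the target and are truthful, and drop the index $i$. By~\eqref{eq:predict}, at effort $\xi$ the only best report satisfies $\tilde\alpha r=\alpha(\xi)y$. It earns the expected bonus
\begin{equation}\label{eq:V}
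V(\xi)=\beta\big(2\Phi(Ku(\xi))-1\big).
\end{equation}
In particular, truthful reporting is uniquely best at $\txi$. The choice of $\gamma$ then gives $\E[p]=c(\txi)$. It remains to show that, for some $\mu>0$,
\begin{equation}\label{eq:slack}
V(\xi)-c(\xi)\le V(\txi)-c(\txi)-\mu(\xi-\txi)^2\qquad\text{for all }\xi.
\end{equation}

Write $d=u(\xi)-\tilde u$ and $\Delta(d)=c(\xi)-c(\txi)$, and put $k=K^2\tilde u/2=8M/b$. For all $t\ge0$ we have $t^2-\tilde u^2=(t+\tilde u)(t-\tilde u)$. This is at least $\tilde u(t-\tilde u)$ if $t\ge\tilde u$, and at most $\tilde u(t-\tilde u)$ if $t\le\tilde u$. Hence, for either sign of $d$,
\begin{equation}\label{eq:E}
V(\xi)-V(\txi)=b\int_{\tilde u}^{\tilde u+d}e^{-K^2(t^2-\tilde u^2)/2}\,dt\ \le\ H(d):=\frac bk\big(1-e^{-kd}\big).
\end{equation}
We compare $H$ with $\Delta$ using~\eqref{eq:regular-u}. Let $d_0=b/(2M)$.
\begin{itemize}
\item If $d\le0$, then $H(d)\le bd-bkd^2/2=bd-4Md^2$. Thus $\Delta(d)-H(d)\ge3Md^2$.
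\item If $0\le d\le d_0$, then $kd\le4$. The inequality $1-e^{-t}\le2t/(2+t)$ for $t\ge0$ gives $H(d)\le bd-bkd^2/(2+kd)\le bd-\frac43Md^2$. Thus $\Delta(d)-H(d)\ge Md^2/3$.
\item If $d\ge d_0$, then $\Delta(d)\ge\Delta(d_0)\ge b^2/(4M)$ because $c$ is increasing. Also $H(d)\le b/k=b^2/(8M)$. Thus $\Delta(d)-H(d)\ge b^2/(8M)$.
\end{itemize}
The variable $d$ is bounded, and $|d|$ is at least a positive multiple of $|\xi-\txi|$. This proves~\eqref{eq:slack}.

\emph{Part 2), irregular targets.} By Lemma~\ref{lem:regular}, the target is below the upper limit. With $d$ and $\Delta$ as above, pay $p=\gamma-\beta\,\ell(\tilde\alpha r-r_{i^+})$, where now
\begin{equation}
\ell(a)=\sum_{n\ge1}\frac{(\tilde ua)^{2n}}{n^3(2n-1)!!},\qquad
\beta=\frac{\tilde u}{4}\inf_{d>0}\frac{\Delta(d)}d,\qquad
\gamma=c(\txi)+\beta\sum_{n\ge1}\frac1{n^3}.
\end{equation}
The series for $\ell$ converges everywhere. We have $\beta>0$, because $\Delta(d)/d$ is positive and continuous for feasible $d>0$ and has a positive limit at zero.

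For every $h$, the binomial expansion gives $\E[(h+W/u)^{2n}]\ge(2n-1)!!\,u^{-2n}$, with equality only for $h=0$. So the least expected value of $\ell$ at effort $\xi$ is
\begin{equation}
\sum_{n\ge1}n^{-3}\big(\tilde u/u(\xi)\big)^{2n}.
\end{equation}
At $\txi$ it is attained only by the truthful report, and then $\E[p]=c(\txi)$. For $\xi<\txi$ it is infinite. For $\xi>\txi$, the gain in expected payment is at most
\begin{equation}
\beta\sum_{n\ge1}\frac{1-(\tilde u/u(\xi))^{2n}}{n^3}\le\beta\sum_{n\ge1}\frac{2nd/\tilde u}{n^3}=\frac{\pi^2\beta d}{3\tilde u}<\frac{4\beta d}{\tilde u}\le\Delta(d).
\end{equation}
Thus every deviation is strictly worse. Each argument used only that the peer follows the target and is truthful, so the two kinds of payment can be combined in one mechanism.

\emph{Part 3).} By Lemma~\ref{lem:regular}, we may assume $\txi_i<\xi_{iu}$. Keep all message rules and all other efforts as in the equilibrium. Let $f(a)$ be the expected payment to $i$ when $v_i=a$. At effort $\xi>0$, sensor $i$ obtains
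\[
F(\xi)=\int f(a)\sqrt\xi\,\varphi(\sqrt\xi\,a)\,da,
\]
which is smooth in $\xi$ because $f$ is bounded. Equilibrium requires $c_i(\xi)-c_i(\txi_i)\ge F(\xi)-F(\txi_i)$. Hence $F'(\txi_i)=c_i'(\txi_i)>0$, and Taylor's formula for $F$ gives~\eqref{eq:regular} near $\txi_i$.

\section{Proof of Theorem~\ref{th:nonneg}}\label{app:nonneg}
Fix $i\in A$, let the other sensors exert their targets, and drop the index $i$ where no confusion arises. Let
\[
Z=\E[X\mid y_j,\ j\ne i]=\tau\sum_{j\ne i}\txi_jy_j.
\]
The error $X-Z\sim\Nor(0,\tau)$ is independent of the other sensors' observations. Hence, if sensor $i$ exerts $\xi>0$,
\begin{equation}\label{eq:innovation}
y_i=Z+U,\qquad U\sim\Nor\big(0,1/\lambda(\xi)\big),
\end{equation}
where $U$ is independent of the other observations and of all the seeds.

\emph{Part 1).} Take any mechanism with nonnegative payments and any equilibrium with efforts $\txi$. We average the payment over the location $Z$, as in the invariance arguments of statistical decision theory~\cite{lehmann}. Let $g(a)\ge0$ be the expected payment to $i$ when its equilibrium message rule receives the input $Z+a/\sqrt{\tilde\lambda}$ in place of $y_i$, and the others play their equilibrium strategies.

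Suppose that $i$ exerts the effort corresponding to $w>0$ and applies its rule to $y_i+h/\sqrt{\tilde\lambda}$. By~\eqref{eq:innovation} and Tonelli's theorem, its expected payment is
\[
\E\big[g\big(h+\sqrt{\tilde\lambda}\,U\big)\big]=G_g(w,h).
\]
In particular, $G_g(1,0)=\E[p_i]<\infty$. So $g$ is finite almost everywhere, and we may set it to zero elsewhere without changing $G_g$. None of these deviations is profitable, which is exactly the constraint in~\eqref{eq:LP}. Hence $\E[p_i]\ge L_i$.

\emph{Part 2).} The targets are regular by Lemma~\ref{lem:regular}. With nonnegative payments, every equilibrium satisfies $\E[p_i]\ge c_i(\xi_i)$, since zero effort guarantees nonnegative utility. By~\eqref{eq:slack}, the bounded payments $\beta_iJ_i(r_i)$ therefore implement $\txi$. Part 1) then shows that $L_i<\infty$.

Let $g$ be feasible, and let the others be truthful, so that $z_i=Z$. The factor $\Lambda(Z)$ in $\pi$ is a change of probability measure. Under the new measure, $Z\sim\Nor(0,1/\delta)$, while $U$ and the seed keep their laws and remain independent of $Z$. Under that measure, with $\lambda=\lambda(\xi)$,
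\[
Z\mid I_i\ \sim\ \Nor\Big(\frac{\lambda y_i}{\lambda+\delta},\ \frac1{\lambda+\delta}\Big).
\]
This also holds for $\xi=0$. Put $d=w-1$ and $\Delta(d)=C(1+d)-C(1)$. Whatever the report, the argument of $g$ in~\eqref{eq:plus} is conditionally Gaussian with precision
\[
\frac{\lambda+\delta}{\tilde\lambda+\delta}=1+\theta d\in(0,\bar w].
\]
Its conditional mean is zero if $\xi=\txi_i$ and $r_i=y_i$. By~\eqref{eq:LP}, every strategy with effort $\xi$ therefore satisfies
\begin{equation}\label{eq:pi}
\E[\pi]\le\theta^{-1}\big(G_g(1,0)+\Delta(\theta d)\big),
\end{equation}
with equality for the target effort and the truthful report.

Since $C''(1)$ exists, we can write $\Delta(d)=\kappa d+d^2R(d)$ with $R$ continuous on $[-1,\bar w-1]$. By~\eqref{eq:pi}, a deviation raises $\E[\pi]-c$ by at most
\begin{equation}
\theta^{-1}\Delta(\theta d)-\Delta(d)=d^2\big(\theta R(\theta d)-R(d)\big)\le\epsilon_\theta d^2,
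\end{equation}
where $\epsilon_\theta\to0$ as $\theta\to1$, by uniform continuity of $R$. By~\eqref{eq:slack}, and because $w$ is Lipschitz in $\xi$, the same deviation lowers $\E[\beta J]-c$ by at least $\mu'd^2$ for a fixed $\mu'>0$.

The utility under $\M_+$ is $(1-\eta)(\E[\pi]-c)+\eta(\E[\beta J]-c)$. If $\epsilon_\theta<\eta\mu'$, every effort other than the target is thus strictly worse. At the target, misreporting does not raise $\E[\pi]$ and strictly lowers $\E[\beta J]$. So the implementation is strict, and
\[
\E[p_i]\le\theta^{-1}G_g(1,0)+\eta\beta.
\]
To finish, choose $g$ nearly optimal, then $\eta$ small, and then $\delta$ small.

\emph{Part 3).} For $0<w<1$ we have $\sqrt w\,\varphi(\sqrt w\,a)\ge\sqrt w\,\varphi(a)$, so $G_g(w,0)\ge\sqrt w\,G_g(1,0)$. Every feasible $g$ therefore satisfies
\[
(1-\sqrt w)\,G_g(1,0)\ge C(1)-C(w).
\]
The limits $w\downarrow0$ and $w\uparrow1$ give $L_i\ge C(1)$ and $L_i\ge2\kappa$. By~\eqref{eq:kappa}, this is~\eqref{eq:closed}.

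For the reverse inequality, suppose that some $\nu>0$ satisfies
\begin{equation}\label{eq:power}
C(w)-C(1)\ge\kappa\,\frac{w^\nu-1}{\nu}\qquad\text{for all }w\in(0,\bar w].
\end{equation}
Take $0<\rho<\min\{\nu,1/2\}$ and $g(a)=B|a|^{-2\rho}$, with $g(0)=0$ and with $B$ chosen so that $G_g(1,0)=\kappa/\rho$. Away from zero, $g$ is a mixture of indicators of centered intervals. Hence
\[
G_g(w,h)\le G_g(w,0)=(\kappa/\rho)\,w^\rho.
\]
The quantity $(w^\rho-1)/\rho=\int_1^wt^{\rho-1}dt$ is nondecreasing in $\rho$ for every $w>0$. So $g$ is feasible, and $L_i\le\max\{\kappa/\nu,2\kappa\}$.

If $c$ is convex, so is $C$, because $c$ is increasing and $\xi$ is a convex function of $w$. Then~\eqref{eq:power} holds with $\nu=1$. If the elasticity of $c$ is nondecreasing, so is
\[
\frac{wC'(w)}{C(w)}=(1+\tau\xi)\,\frac{\xi c'(\xi)}{c(\xi)}.
\]
Then $\log C$ is convex in $\log w$, and $C(w)\ge C(1)w^\nu$ with $\nu=\kappa/C(1)$. This is~\eqref{eq:power} with $\kappa/\nu=C(1)$. In both cases, $L_i\le\max\{C(1),2\kappa\}$.

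\section{Proof of Theorem~\ref{th:unique}}\label{app:unique}
We use three classical results.
\begin{itemize}
\item \emph{Cram\'er's theorem}~\cite{cramer}: if the sum of two independent real random variables is Gaussian, then each is Gaussian, possibly with variance zero.
\item \emph{Completeness}~\cite{lehmann}: if $f$ is bounded and measurable, $\sigma>0$, and $\E[f(m+\sigma W)]=0$ for almost every $m$, then $f=0$ almost everywhere.
\item \emph{Hadamard's theorem}~\cite{conway}: an entire function of order at most two with no zeros is the exponential of a polynomial of degree at most two.
\end{itemize}

Suppose first that the sensors other than $i$ follow the target and are truthful. Then $r_j-r_k=v_j-v_k\sim\Nor(0,\sigma_{jk}^2)$ is independent of $I_i$. So the tickets~\eqref{eq:ticket1} have conditional mean zero, whatever $i$ does. A ticket~\eqref{eq:ticket2} replaces $J_i(r_i)$ by $(1-t_i)J_i(r_i)+t_iJ_i(q)$, whose conditional mean is still at most $2\Phi(K_iu_i(\xi))-1$. The bounds on deviations in Appendices~\ref{app:main} and~\ref{app:nonneg} therefore remain valid, and the stated profile is an equilibrium.

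Now take any equilibrium. Sensors outside $A$ are unpaid and exert no effort, so from here on all indices lie in $A$. The variables $I_i$ are conditionally independent given $X$.

\emph{Step 1: no ticket has positive value.} Let $S_i$ be the supremum, over the tickets of sensor $i$, of their conditional means given $I_i$. It is bounded, and it is nonnegative because the tickets~\eqref{eq:ticket1} come in opposite pairs. Keeping its effort and report, sensor $i$ can choose the first ticket in the list whose conditional mean exceeds $S_i-1/n$, with stake $1-1/n$. Its expected ticket income then tends to $\E[S_i]$ as $n\to\infty$. Its equilibrium ticket income has conditional mean at most $t_iS_i$, where $t_i<1$. Hence $\E[(1-t_i)S_i]\le0$, and $S_i=0$ almost surely.

It follows that the expected ticket income is zero and that, almost surely,
\begin{align}
&r_j-r_k\mid I_i\ \sim\ \Nor(0,\sigma_{jk}^2)\qquad\text{for distinct }i,j,k,\label{eq:F1}\\
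&r_i\ \text{ maximizes }\ a\mapsto\Pr\big(|\tilde\alpha_ia-r_{i^+}|<K_i\ \big|\ I_i\big)\ \text{ over }\mathbb R.\label{eq:F2}
\end{align}
In~\eqref{eq:F2} we pass from rational to real $a$ because the function is lower semicontinuous, by Fatou's lemma.

\emph{Step 2: a sensor that measures controls the other pairs.} Call a sensor \emph{idle} if its effort is zero almost surely. Suppose that $i$ is not idle, and let $i,j,k$ be distinct. For rational $q$, put
\[
f(x)=\Pr(r_j-r_k\le q\mid X=x)-\Phi(q/\sigma_{jk}).
\]
Conditional independence and~\eqref{eq:F1} give $\E[f(X)\mid I_i]=0$ almost surely. For some seed with positive effort, this holds for almost every $y_i$. By~\eqref{eq:posterior} and completeness, $f=0$ almost everywhere. Cram\'er's theorem now yields, for almost every $x$:
\begin{equation}\label{eq:pair}
\text{given $X=x$, the reports $r_j$ and $r_k$ are Gaussian, with equal means and with variances summing to $\sigma_{jk}^2$.}
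\end{equation}

\emph{Step 3: no sensor is idle.} Suppose that $j$ is idle, so that $r_j$ is independent of $X$. If some $i$ is not idle, then by~\eqref{eq:pair} the conditional law of each $r_k$ with $k\ne i,j$ is determined by that of $r_j$, so $r_k$ is independent of $X$. Thus at most one report depends on $X$. The same is true if all sensors are idle. Conditional independence then makes the reports mutually independent.

Average~\eqref{eq:F1} and apply Cram\'er's theorem. All reports are Gaussian, and $\Var r_k+\Var r_{k'}=1/\txi_k+1/\txi_{k'}$ for every pair. Since $|A|\ge3$, these equations force $\Var r_k=1/\txi_k>0$ for all $k$. But $r_{j^+}$ is then a nondegenerate Gaussian variable independent of $I_j$, so~\eqref{eq:F2} makes $r_j$ constant. This is a contradiction.

Consequently,~\eqref{eq:pair} holds for every pair. Solving the same equations for the conditional variances, we obtain a function $\psi$ such that, for almost every $x$,
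\begin{equation}\label{eq:psi}
r_j\mid X=x\ \sim\ \Nor\big(\psi(x),1/\txi_j\big)\qquad\text{for all }j.
\end{equation}

\emph{Step 4: $\psi$ is affine.} Fix $j$. The total variation distance between the conditional laws of $r_j$ at $x$ and at $x'$ is at most that between $\Nor(x,1/\xi_{ju})$ and $\Nor(x',1/\xi_{ju})$. By~\eqref{eq:psi},
\[
\txi_j^{1/2}\,|\psi(x)-\psi(x')|\le\xi_{ju}^{1/2}\,|x-x'|
\]
on a set of full measure. We may therefore take $\psi$ continuous on $\mathbb R$.

Let $F(x)=e^{1/(2\txi_j)}\E[e^{\mathrm ir_j}\mid X=x]$. For a seed with effort $\xi>0$ and reporting rule $\varrho$, the conditional expectation is
\[
\int e^{\mathrm i\varrho(y)}\sqrt\xi\,\varphi\big(\sqrt\xi\,(y-x)\big)\,dy.
\]
This extends to an entire function of a complex variable $\zeta$, with modulus at most $\exp(\xi_{ju}(\operatorname{Im}\zeta)^2/2)$. For a seed with zero effort, it is a constant of modulus one. Averaging over seeds shows that $F$ is entire, has order at most two, and is bounded on each horizontal line.

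By~\eqref{eq:psi} and continuity, $F(x)=e^{\mathrm i\psi(x)}$ for all real $x$. The identity $F(\zeta)\overline{F(\bar\zeta)}=1$ thus holds on the real line, and hence everywhere. So $F$ has no zeros, and Hadamard's theorem gives $F=e^{\mathrm iP}$ for a polynomial $P$ of degree at most two. Its coefficients are real because $|F|=1$ on $\mathbb R$. A quadratic term would make $F$ unbounded on the line $\operatorname{Im}\zeta=1$. Finally, $\psi-P$ is continuous with values in $2\pi\mathbb Z$, so it is constant. We conclude that $\psi(x)=sx+m$ for real constants $s$ and $m$.

\emph{Step 5: efforts and reports.} By~\eqref{eq:posterior} and~\eqref{eq:psi}, the law of $r_{i^+}$ given $I_i$ is a nondegenerate Gaussian with mean $m+s\alpha(\xi_i)y_i$. Hence~\eqref{eq:F2} gives
\begin{equation}\label{eq:linear}
\tilde\alpha_ir_i=m+s\,\alpha(\xi_i)y_i\qquad\text{almost surely}.
\end{equation}
Take means and variances given $X=x$, recalling that $\xi_i$ is independent of $X$. For almost every $x$,
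\begin{align}
\tilde\alpha_i(sx+m)&=m+sx\E[\alpha(\xi_i)],\label{eq:mean}\\
\frac{\txi_i}{(\xi_x+\txi_i)^2}&=s^2x^2\Var\alpha(\xi_i)+s^2\E\Big[\frac{\xi_i}{(\xi_x+\xi_i)^2}\Big].\label{eq:var}
\end{align}
Equation~\eqref{eq:var} forces $s\ne0$ and $\Var\alpha(\xi_i)=0$. Since $\tilde\alpha_i<1$, equation~\eqref{eq:mean} then gives $m=0$ and $\alpha(\xi_i)=\tilde\alpha_i$, that is, $\xi_i=\txi_i$ almost surely. Now~\eqref{eq:var} gives $s^2=1$, and~\eqref{eq:linear} gives $r_i=sy_i$.

The vectors $(y_i)_{i\in A}$ and $(-y_i)_{i\in A}$ have the same law, and the expected ticket income is zero by Step 1. The expected payments are therefore those of the truthful equilibrium without tickets.

\end{document}
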